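# A Two-Thirds Law for Counterfactual Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearby counterfactual may belong to a common local pattern or may stand almost alone. We determine how isolated counterfactuals can be in high dimension. Let $m$ features follow an isotropic log-concave distribution, and let an arbitrary measurable rule approve a constant fraction of the population. Three perspectives on the evidence around a typical query share one exponent. *Prevalence*: the worst-case share of approvals within distance $\rho$ is $\exp(-\Theta(m/\rho^2+\rho\sqrt m))$, which peaks at $\exp(-\Theta(m^{2/3}))$. *Direction*: $\exp(\Theta(m^{2/3}))$ shared directions are sufficient, and in the worst case necessary, to give most queries a counterfactual. *Sparsity*: up to logarithmic factors, changing $m^{2/3}$ features is sufficient and in the worst case necessary. The last result follows from a bounded-differences inequality with the optimal exponent for all isotropic log-concave distributions.

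## 1 Introduction

Counterfactual explanations (Wachter et al., 2018) raise a question that precedes any choice of algorithm: *if a rule approves much of the population, how much evidence of approval must surround a typical denied applicant?* Concentration of measure places an approved point at bounded distance from most applicants. It does not show that this point is easy to encounter, or that it can be reached by changing a few features.

Support-Aware Counterfactual Analysis (SACA; Anonymous, 2027) argues that nearest distance is the wrong summary. It measures how prevalent different outcomes are around a query, using a fixed grid of distances and directions. Its guarantees concern the accuracy of these measurements. They leave open how much evidence there is to measure, at which radius it appears, and how many directions are needed to meet it.

We answer these questions with no assumption on the shape of the rule. The same analysis determines how many features a counterfactual must change. We call the common answer the **two-thirds law**.

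| Perspective | Guaranteed for most queries | Unavoidable in the worst case |
|---|---|---|
| Prevalence at the best local radius | at least $e^{-Cm^{2/3}}$ | at most $e^{-cm^{2/3}}$ |
| Shared directions needed | at most $e^{Cm^{2/3}}$ | at least $e^{cm^{2/3}}$ |
| Features changed | at most $Cm^{2/3}(\log m)^{1/3}$ | at least $cm^{2/3}/\log m$ |

For independent features, $O(\sqrt m)$ changes suffice by the classical bounded-differences inequality. Merely uncorrelated features can therefore require polynomially more changes, but log-concavity keeps their number far below $m$.

## 2 Problem Formulation

Let $\mu$ be a distribution on $\mathbb R^m$ with a log-concave density $f$. We assume it is *isotropic*, with mean zero and identity covariance. Examples include whitened Gaussians and whitened uniform distributions on convex bodies. A rule approves a Borel set $\mathcal A$ with $\mu(\mathcal A)\ge\alpha$. Queries are drawn from $\mu$, and guarantees may exclude a set of queries of mass $\beta$. Constants $c,C>0$ depend only on $\alpha,\beta\in(0,1)$, and $m\ge m_0(\alpha,\beta)$ throughout.

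**Prevalence.** Let $A(x,d)=\Pr(x+d\theta\in\mathcal A)$ for a uniform unit vector $\theta$, and let $B(x,\rho)$ be the Euclidean ball. Define

$$
\bar A(x,\rho)=\frac{4}{3\rho}\int_{\rho/4}^{\rho}A(x,t)\,dt,\qquad
\bar A_{\rm ball}(x,\rho)=\frac{\mu(\mathcal A\cap B(x,\rho))}{\mu(B(x,\rho))}.
$$

These are SACA's prevalence and its in-ball proportion. We write $\bar A_{\rm vol}(x,\rho)$ for the fraction of the volume of $B(x,\rho)$ occupied by $\mathcal A$.

**Direction.** A set $\Theta$ of unit vectors *serves* $x$ within distance $\rho\in(0,\infty]$ if $x+d\theta\in\mathcal A$ for some $\theta\in\Theta$ and $0\le d\le\rho$. The directions are shared, while each query chooses its own distance.

**Sparsity.** Let $d_0(x)$ be the least number of coordinates of $x$ that must change to reach $\mathcal A$. A Borel function is *Hamming-Lipschitz* if changing one coordinate changes its value by at most one.

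Since $\mathcal A$ is arbitrary, it may be intersected with any plausibility requirement that leaves it constant mass. The guarantees then concern plausible counterfactuals.

## 3 The Two-Thirds Law

This section explains the exponent informally; the proofs do not rely on it.

**Why can the radius not be small?** A random displacement of length $\rho$ moves about $\rho/\sqrt m$ along any fixed direction. It crosses a flat decision boundary at unit distance with probability $\exp(-\Theta(m/\rho^2))$.

**Why can the radius not be large?** In a cube, about $\rho\sqrt m$ coordinates of a typical point lie within $\rho/\sqrt m$ of a face. A displacement that ignores these faces keeps the point typical with probability $\exp(-\Theta(\rho\sqrt m))$, and a rule may reject every atypical point. The two exponents add to

$$
\Gamma(\rho)=\frac m{\rho^2}+\rho\sqrt m\ \ge\ m^{2/3},
$$

and they balance at $\rho=m^{1/6}$.

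**Why does sparsity have the same exponent?** With all other features fixed, one feature may be confined to an interval of length $m^{-1/2}$. Releasing $k$ suitably chosen features widens the remaining intervals to about $\sqrt{k/m}$. A displacement of unit length can then be imitated by about $m/\sqrt k$ single-feature changes. The total $k+m/\sqrt k$ is smallest at $k\asymp m^{2/3}$.

## 4 Theoretical Analysis

We address three questions. How rare can nearby approvals be? How many directions must be probed? How many features must change? Appendix A lists the cited results, and Appendix B contains the formal statements and proofs.

**Bounding the rarity of evidence.** For each radius $C\le\rho\le\sqrt m/C$, Theorem 1 shows that all but a $\beta$ fraction of queries satisfy

$$
\min\{\bar A,\ \bar A_{\rm ball},\ \bar A_{\rm vol}\}\ \ge\ e^{-C\Gamma(\rho)}.
$$

Theorem 2 gives a rule on the cube for which all three quantities are at most $e^{-c\Gamma(\rho)}$ at every such radius. That rule approves nearly half the population. Yet a ball around a typical denied query must hold $e^{cm^{2/3}}$ reference cases before it is likely to hold one approval.

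**Sizing the probe grid.** For $\rho\ge C$, Theorems 3 and 5 show that the worst-case number $T$ of directions needed to serve most queries satisfies

$$
\log T\asymp m/\rho^2+m^{2/3}.
$$

Uniformly random directions attain the upper bound. The lower bound holds for a convex approval region, even if the directions are chosen with full knowledge of the rule and the population. Allowing distances beyond $m^{1/6}$ does not improve the order of the exponent.

**Changing few features.** Theorem 4 shows that every Hamming-Lipschitz function $\varphi$ satisfies

$$
\operatorname{Var}_\mu\varphi\le Cm^{4/3}(\log m)^{2/3}.
$$

Hence most queries have a counterfactual that changes $O(m^{2/3}(\log m)^{1/3})$ features. Theorem 5 shows that neither power of $m$ can be lowered.

## 5 Related Work

Concentration of measure implies that nearby points with different predictions exist (Mahloujifar et al., 2019; Shafahi et al., 2019). Fawzi et al. (2016) analyze random perturbations under curvature assumptions on the decision boundary. Etesami et al. (2020) give search algorithms and non-adaptive lower bounds in product spaces. Our term $m/\rho^2$ parallels reverse hypercontractivity (Mossel et al., 2013). Shared directions (Ley et al., 2023) and sparse changes (Keane & Smyth, 2020) are standard goals of counterfactual methods, and our results give their worst-case limits.

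Hamming concentration is classical under independence (McDiarmid, 1989). For smooth, strongly log-concave densities, it follows from the entropy contraction of Ascolani et al. (2024), with a dependence on the condition number that excludes convex bodies. The coordinate isoperimetry of Laddha & Vempala (2021) covers convex bodies, but its expansion per step is too small to give a Hamming radius below $m$. We know of no earlier determination of the exponents above.

Several ideas are borrowed. Lemma 1 uses stochastic localization (Eldan, 2013); it serves as a tool, and we claim no priority for it. Lemma 2 uses one step of the proximal sampler (Lee et al., 2021). Lemma 3 combines an entropy Hessian computation of the kind in Payaró & Palomar (2009) with a selection rule resembling randomly pivoted Cholesky (Chen et al., 2022). Theorem 5 uses a Gaussian version of Ball's (1991) construction of a body with large shadows.

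## 6 Conclusion

For isotropic log-concave populations, the exponent $2/3$ governs how rare counterfactual evidence can be, how many directions reveal it, and how many features must change. A logarithmic gap remains in the sparsity bound. The results are population-level and observational. They do not address causal feasibility, or the cost of adaptive search that starts from known approved cases.

## A Notation and Cited Results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm, $\|\cdot\|_2$ for the $L^2$ norm, and $h$ for differential entropy. The vector $G$ is an independent standard Gaussian, $\gamma$ is its law or density, and $\Phi$ is the normal distribution function.

Besides standard inequalities cited by name, we use the following.

- **(F1)** There is a universal $\psi$ such that $\operatorname{Var}_\mu g\le\psi^2\,\mathbb E|\nabla g|^2$ for every isotropic log-concave $\mu$ and locally Lipschitz $g$. This is Theorem 1.1 of Bizeul et al. (2026), building on work of Song and Zhang; see also Balasubramanian & Kasiviswanathan (2026).
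- **(F2)** For isotropic log-concave $X$, $\|\mathbb E\langle X,v\rangle XX^\top\|^2\le8|v|^2$ (Letwin, 2026; Bizeul et al., 2026, Eq. (11)).
- **(F3)** A density equal to $e^{-t|x|^2/2}$ times a log-concave function has covariance at most $I/t$ (Brascamp–Lieb). For $t=1$ and mean zero, applying this to exponential tilts gives $\Pr(\langle X,v\rangle\ge r)\le e^{-r^2/(2|v|^2)}$ for $r>0$.
- **(F4)** A log-concave density $f$ on $\mathbb R^n$ satisfies $\operatorname{Var}\log f(X)\le n$ and $h(X)\le n-\log\max f$ (see Fradelizi et al., 2016).
- **(F5)** Let $\nu=e^{-W}dx$ be a probability measure with $W$ smooth and convex, and let $Lu=\sum_i(\partial_{ii}u-\partial_iW\,\partial_iu)$. The functions $Lu$, $u\in C_c^\infty$, are dense among mean-zero functions in $L^2(\nu)$, and $\mathbb E\|\nabla^2u\|^2\le\mathbb E(Lu)^2$ (see Cordero-Erausquin et al., 2004).
- **(F6)** If $\ell>0$ has a log-concave survival function, then $\Pr(\ell\le t)\le t/\mathbb E\ell$ and $\mathbb E\ell^2\le2(\mathbb E\ell)^2$ (Barlow & Proschan, 1965).
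- **(F7)** There are unit vectors $a_1,\dots,a_{2m}$, forming two orthonormal bases, with $\sum_i|\langle a_i,v\rangle|\ge c_0\sqrt m\,|v|$ for all $v$ and a universal $c_0>0$ (Kashin, 1977).
- **(F8)** A quadratic polynomial $p$ of a log-concave vector satisfies $\Pr(|p|\le\varepsilon\|p\|_2)\le C\sqrt\varepsilon$ with $C$ universal (Carbery & Wright, 2001).

Finally, the identity $\operatorname{Var}g=\frac12\mathbb E(g(X)-g(X'))^2$ for independent copies gives

$$
\mu(S)\,\mathbb Eg^2\le\operatorname{Var}g\qquad\text{whenever $g$ vanishes on $S$.}\tag{1}
$$

## B Detailed Proof

In Theorems 1, 3 and 4 we may replace $\mathcal A$ by a compact subset, at the cost of halving $\alpha$.

### B.1 Entropy Growth

**Lemma 1 (Entropy growth).** *Let $X\sim\mu$ be isotropic and log-concave, let $s>0$, and let $Y=X+sG$ have density $e^{-V}$. Then*

$$
\mathbb E|s\nabla V(Y)|^2\le12sm,\qquad h(Y)-h(X)\le12sm.
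$$

*Proof.* The second bound follows from the first by integrating de Bruijn's identity $\frac d{ds}h(Y)=s\,\mathbb E|\nabla V(Y)|^2$. For the first, we may assume compact support, by truncation, whitening, and lower semicontinuity of Fisher information.

We first write the score as a martingale. Let $\theta_t=tX/s+B_t$ for a Brownian motion $B$, and take $Y=s\theta_1$. Let $b_t$ and $M_t$ be the conditional mean and covariance of $X/s$ given $(\theta_r)_{r\le t}$. The innovation $W_t=\theta_t-\int_0^tb_r\,dr$ is a Brownian motion, and $db_t=M_t\,dW_t$. Thus $u_t=\theta_t-tb_t$ satisfies

$$
du_t=H_t\,dW_t,\qquad H_t=I-tM_t.
$$

By (F3), $0\preceq H_t\preceq I$. Tweedie's formula gives $u_1=s\nabla V(Y)$. Set $j=\mathbb E|u_1|^2=\mathbb E\int_0^1\|H_t\|^2dt$.

Next, we use the same $W$ to drive probability measures $\mu_t\propto e^{\langle c_t,x\rangle-\langle Q_tx,x\rangle/2}\mu$, with mean $a_t$ and covariance $\Sigma_t$. Starting from $c_0=0$ and $Q_0=0$, let

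$$
C_t=\tfrac13(I+\Sigma_t)^{-1}H_t,\qquad dc_t=C_t\,dW_t+C_tC_t^\top a_t\,dt,\qquad dQ_t=C_tC_t^\top dt.
$$

The coefficients are bounded and locally Lipschitz, so the solution exists on $[0,1]$. Itô's formula gives $d\mu_t(x)=\langle x-a_t,C_t\,dW_t\rangle\mu_t(x)$. Hence $\mathbb E\mu_t=\mu$ and $da_t=\Sigma_tC_t\,dW_t$. With $R_t=\Sigma_t^{1/2}C_t$,

$$
\Sigma_t^{-1/2}\,d\Sigma_t\,\Sigma_t^{-1/2}=\mathcal T_t(R_t\,dW_t)-R_tR_t^\top dt,
$$

where $\mathcal T_t$ is the third-moment map in (F2) for the whitened $\mu_t$. Also $\|R_t\|\le\|H_t\|/6$.

Let $P_t=\Sigma_t(I+\Sigma_t)^{-1}$ and

$$
\Xi_t=2\log\det(I+\Sigma_t)-\log\det(4\Sigma_t)=-\log\det\big(I-(2P_t-I)^2\big).
$$

Then $\Xi_0=0$ and $\Xi_t\ge\|2P_t-I\|^2$. The function $\log\det(I+\Sigma)$ is increasing and concave, so its drift is nonpositive. By (F2), the drift of $-\log\det\Sigma_t$ is at most $\|R_t\|^2+4\|R_t\|^2$. Stopping and Fatou's lemma give $\mathbb E\Xi_t\le5j/36\le j/4$. By Cauchy–Schwarz,

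$$
\mathbb E\langle a_1,u_1\rangle=\frac13\,\mathbb E\int_0^1\operatorname{tr}(P_tH_t^2)\,dt
\ge\frac16\,\mathbb E\int_0^1\Big(\|H_t\|^2-\sqrt{\Xi_t}\,\|H_t\|\Big)dt\ge\frac j{12}.
$$

Finally, $V$ is convex by Prékopa's theorem, so Jensen's inequality gives $\mathbb EV(a_1)\le\mathbb EV(X)\le\mathbb EV(Y)$. Therefore $\mathbb E\langle\nabla V(Y),a_1-Y\rangle\le0$. Integration by parts gives $\mathbb E\langle\nabla V(Y),Y\rangle=m$. It follows that $j/12\le\mathbb E\langle a_1,u_1\rangle\le sm$. □

### B.2 Prevalence Floor

**Lemma 2 (Well-supported centers).** *If $\mu(\mathcal A)\ge\alpha$ and $r>0$, there is a set $S$ with $\mu(S)\ge\alpha/4$ such that $\bar A_{\rm vol}(z,r)\ge e^{-C(1+r)\sqrt m}$ for all $z\in S$.*

*Proof.* Let $K=C_1(1+r)\sqrt m$, with $C_1$ chosen below, and set $s=r/\sqrt{2m+K}$. Then $sm\le r\sqrt m$. Draw $Z\sim\mu$ and let $Y=Z+sG$, with density $f_s$. Given $Y$, draw an independent copy $Z'$ of $Z$, and put $G'=(Y-Z')/s$. Then $Z'\sim\mu$ and $Z'=Z+s(G-G')$.

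Given $Z$, the pair $(G,G')$ has density $\mathcal L=f(Z')/f_s(Y)$ with respect to $\gamma\otimes\gamma$. Thus $\mathbb E\mathcal L^{-1}\le1$ and $\mathbb E\log\mathcal L=h(Y)-h(Z)$. Lemma 1 gives $\mathbb E(\log\mathcal L)_+\le12sm+1$.

Given $Y$, the vectors $G,G'$ are independent, with covariance at most $I$ by (F3). Their common mean $u=-s\nabla\log f_s(Y)$ satisfies $\mathbb E|u|^2\le12sm$. Hence

$$
\mathbb E|\langle G,G'\rangle|\le\mathbb E|u|^2+2\mathbb E|u|+\sqrt m.
$$

Each of $G,G'$ is standard Gaussian, so $\mathbb E\big||G-G'|^2-2m\big|\le C(1+r)\sqrt m$. For large $C_1$, Markov's inequality shows that the event

$$
E=\big\{Z'\in\mathcal A,\ \ \log\mathcal L\le K,\ \ \big||G-G'|^2-2m\big|\le K\big\}
$$

has probability at least $\alpha/2$. Therefore $S=\{z:\Pr(E\mid Z=z)\ge\alpha/4\}$ has mass at least $\alpha/4$.

Fix $z\in S$. On $E$, the point $Z'$ lies in the shell $r^2-2Ks^2\le|Z'-z|^2\le r^2$. On this shell, the density of $N(z,2s^2I)$ is at most $e^{K/2}$ times its minimum over $B(z,r)$. That minimum is at most $1/\operatorname{vol}B(z,r)$. Consequently $\alpha/4\le e^{K}e^{K/2}\bar A_{\rm vol}(z,r)$. □

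**Theorem 1 (Prevalence floor).** *Let $\mu$ be isotropic and log-concave, let $\mu(\mathcal A)\ge\alpha$, and fix $C\le\rho\le\sqrt m/C$. Outside a set of queries of mass $\beta$, each of $\bar A(x,\rho)$, $\bar A_{\rm ball}(x,\rho)$ and $\bar A_{\rm vol}(x,\rho)$ is at least $e^{-C\Gamma(\rho)}$.*

*Proof.* Let $R=3\psi/\sqrt{\alpha\beta}$ and assume $\rho\ge5R$. Let $k=C(1+\rho)\sqrt m$, with the constant of Lemma 2. Define

$$
t=\min\Big\{1,\sqrt{2(k+1)/m}\Big\},\qquad\zeta=\frac{2Rt}{\rho}+\frac{R^2}{\rho^2}\le\frac12,\qquad r=\rho\sqrt{1-\zeta}.
$$

Take $S$ from Lemma 2 at radius $r$. Applying (F1) and (1) to the distance from $S$ shows that, outside mass $\beta$, each $x$ has some $z\in S$ with $|x-z|\le R$.

Among $v\in B(0,r)$, those with $\langle v,z-x\rangle>rt|z-x|$ occupy a fraction at most $(1-t^2)^{m/2}\le e^{-k-1}$. Every other $v$ satisfies $|z+v-x|^2\le r^2+2R\rho t+R^2=\rho^2$. Hence

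$$
\bar A_{\rm vol}(x,\rho)\ge\tfrac12e^{-k}(1-\zeta)^{m/2}\ge\tfrac12e^{-k-m\zeta}.
$$

Since $m\zeta\le mt^2+2mR^2/\rho^2\le2(k+1)+2mR^2/\rho^2$, the bound on $\bar A_{\rm vol}$ follows.

Polar coordinates give $\bar A_{\rm vol}\le4^{-m}+m\bar A$. If the constant in the range of $\rho$ is large enough, the lower bound just proved is at least $e^{-m}\ge2\cdot4^{-m}$. This gives the bound on $\bar A$.

For $\bar A_{\rm ball}$, use (F4) to choose a set $\mathcal D$ of mass at least $1-\min\{\alpha/2,\beta\}$ on which $\log f$ varies by at most $C\sqrt m$. Apply the volume bound to $\mathcal A\cap\mathcal D$. Outside mass $2\beta$,

$$
\mu(\mathcal A\cap B(x,\rho))\ge f(x)\operatorname{vol}B(x,\rho)\,e^{-C\sqrt m-C\Gamma(\rho)}.
$$

Since $\int\mu(B(x,\rho))\,dx=\operatorname{vol}B(0,\rho)$, Markov's inequality gives $\mu(B(x,\rho))\le f(x)\operatorname{vol}B(x,\rho)/\beta$ outside mass $\beta$. Divide these two bounds, and replace $\beta$ by $\beta/4$ throughout. □

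### B.3 Tightness of the Floor

**Theorem 2 (Isolated evidence on the cube).** *Let $\mu$ be uniform on $[-\sqrt3,\sqrt3]^m$. There is a set $\mathcal A$ with $\mu(\mathcal A)=\frac12-o(1)$ such that, for all $x\notin\mathcal A$ outside mass $\beta$ and all $0<\rho\le c\sqrt m$, each of $\bar A$, $\bar A_{\rm ball}$ and $\bar A_{\rm vol}$ is at most $e^{-c\Gamma(\rho)}$.*

*Proof.* Rescale to $\mathcal Q=[-1,1]^m$. Let $N_t(x)=\#\{i:1-|x_i|\le t\}$ and

$$
\mathcal D=\{x\in\mathcal Q:|N_t(x)-tm|\le m^{0.6}\text{ for all }t\in[0,1]\},\qquad\mathcal A=\mathcal D\cap\{x_1\ge0\}.
$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mu(\mathcal D)\ge1-2e^{-2m^{0.2}}$. It therefore suffices to treat $x\in\mathcal D$ with $x_1\le-\beta$.

Let $s\le s_0$, where $s_0$ is a small universal constant, and let $Z$ have law $N(x,s^2I)$ conditioned on $\mathcal Q$. Its coordinates are independent. We claim that

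$$
\Pr(Z\in\mathcal A)\le3\exp\big(-c(s^{-2}+sm)\big).\tag{2}
$$

Put $b_i=(1-|x_i|)/s$. The conditioning event for coordinate $i$ has probability at least $\Phi(b_i)-\Phi(-1/s)\ge0.99\,\Phi(b_i)\ge0.49$. Hence $\Pr(Z_1\ge0)\le3e^{-\beta^2/(2s^2)}$, which proves (2) when $s\le m^{-1/3}$.

For $s>m^{-1/3}$, let $t=s/10$ and $q(b)=1-\Phi(b-0.1)/\Phi(b)$. Accounting for the nearer and the farther face separately,

$$
\Pr(1-|Z_i|\le t)\le q(b_i)/0.99+t/100.
$$

The function $q$ is decreasing because $\Phi$ is log-concave. Since $q(b)\le\log\Phi(b)-\log\Phi(b-0.1)$,

$$
\int_0^\infty q(b)\,db\le-\int_{-0.1}^0\log\Phi(b)\,db\le0.078.
$$

Therefore

$$
\sum_iq(b_i)=\int_0^\infty N_{sb}(x)\,(-q'(b))\,db\le0.78\,tm+m^{0.6}.
$$

As $tm\ge m^{2/3}/10$, we obtain $\mathbb EN_t(Z)\le0.85\,tm$ for large $m$. Membership in $\mathcal D$ requires $N_t(Z)\ge0.95\,tm$, which has probability at most $e^{-csm}$ by Chernoff's bound. Together with the bound on $Z_1$, this proves (2).

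We now pass to balls. Each $(Z_i-x_i)^2/s^2$ has mean in $[0.4,2.1]$ and variance at most $7$. By continuity, for $\rho\le c\sqrt m$ there is $s\le s_0$ with $s\asymp\rho/\sqrt m$ and

$$
\mathbb E|Z-x|^2+4s^2\sqrt m=\rho^2.
$$

By Chebyshev's inequality, $\rho^2-8s^2\sqrt m\le|Z-x|^2\le\rho^2$ with probability at least $1/2$.

On $\mathcal Q$, the density of $Z$ is a constant times $e^{-|z-x|^2/(2s^2)}$. Let $p$ be the value of this expression at distance $\rho$. The density is at least $p$ on $\mathcal Q\cap B(x,\rho)$ and at most $pe^{4\sqrt m}$ on the shell above. Thus

$$
\operatorname{vol}(\mathcal A\cap B(x,\rho))\le\frac{\Pr(Z\in\mathcal A)}p,\qquad\operatorname{vol}(\mathcal Q\cap B(x,\rho))\ge\frac{e^{-4\sqrt m}}{2p}.
$$

By (2), $\bar A_{\rm vol}\le\bar A_{\rm ball}\le6e^{4\sqrt m-c\Gamma(\rho)}$. The prefactor is absorbed because $\Gamma(\rho)\ge m^{2/3}$.

Finally, polar coordinates give $\int_{(1-1/m)r}^rA(x,t)\,dt\le(er/m)\,\bar A_{\rm vol}(x,r)$. Summing over $r=\rho(1-1/m)^j\ge\rho/4$, where $\Gamma(r)\ge\Gamma(\rho)/4$, bounds $\bar A$. □

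### B.4 Random Probe Directions

**Theorem 3 (Sufficient grid size).** *Let $\mu$ be isotropic and log-concave, $\mu(\mathcal A)\ge\alpha$, and $\rho\in[C,\infty]$. With probability at least $1-\beta$, a set of $T\ge\exp(C(m/\rho^2+m^{2/3}))$ independent uniform directions serves all but mass $\beta$ of the queries within distance $\rho$.*

*Proof.* Apply Theorem 1 at $r=\min\{\rho,m^{1/6}\}$ with exceptional mass $\beta^2/2$. Note that $\Gamma(r)\le m/\rho^2+2m^{2/3}$. A uniform direction serves $x$ with probability at least $\bar A_{\rm vol}(x,r)$. The expected unserved mass is therefore at most $\beta^2/2+\exp(-Te^{-C\Gamma(r)})\le\beta^2$. Markov's inequality completes the proof. □

### B.5 Hamming Concentration and Sparse Counterfactuals

Throughout this subsection, $X\sim\mu$, $\sigma=m^{-5}$, and $Z=X+\sigma G$. For $S\subset\{1,\dots,m\}$ and $i\notin S$, define the *width* of feature $i$ after releasing $S$ by

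$$
\omega_i(S)=\exp h\big(Z_i\mid Z_j,\ j\notin S\cup\{i\}\big),
$$

and put $\Lambda(S)=\sum_{i\notin S}\omega_i(S)^{-2}$. Gaussian entropy bounds give $\sigma\sqrt{2\pi e}\le\omega_i(S)\le\sqrt{4\pi e}$.

**Lemma 3 (Releasing features).** *For every integer $1\le k\le m$, there is $S$ with $|S|<k$ and $\Lambda(S)\le144\,m^2/k$.*

*Proof.* For a nonnegative diagonal matrix $D$, let $Z+D^{1/2}G$ have density $p=e^{-U}$ and entropy $\Psi(D)$. Since $\partial p/\partial D_{ii}=\frac12\partial_{ii}p$, integration by parts gives

$$
\frac{\partial\Psi}{\partial D_{ii}}=\frac12\int(\partial_iU)^2p,\qquad
\frac{\partial^2\Psi}{\partial D_{ii}\,\partial D_{jj}}=-\frac12\int(\partial_{ij}U)^2p.
$$

There are no boundary terms, because $p$ decays exponentially and Gaussian smoothing makes the derivatives of $U$ grow at most polynomially. By log-concavity $\nabla^2U\succeq0$, so its entrywise square is positive semidefinite by Schur's product theorem. Thus $\Psi$ is increasing and concave.

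Let $\Lambda=\min_{|S|<k}\Lambda(S)$. Starting from $S_0=\varnothing$, form $S_l=S_{l-1}\cup\{i_l\}$ by choosing $i_l=i\notin S_{l-1}$ with probability $\omega_i(S_{l-1})^{-2}/\Lambda(S_{l-1})$. Write $w_l=\omega_{i_l}(S_{l-1})$ and set

$$
D=\sum_{l=1}^kw_l^2\,e_{i_l}e_{i_l}^\top.
$$

Each summand has conditional expectation at most $I/\Lambda$, so $\mathbb ED\preceq(k/\Lambda)I$.

For each realization of the indices, the chain rule gives $h(Z)=h(Z_{S_k^c})+\sum_l\log w_l$. The noise $D^{1/2}G$ leaves the coordinates in $S_k^c$ unchanged. The conditional entropy of the other coordinates is at least that of the noise. Hence

$$
\Psi(D)\ge h(Z_{S_k^c})+\sum_{l=1}^k\log\big(\sqrt{2\pi e}\,w_l\big)\ge h(Z)+k.
$$

The covariance of $Z$ is $(1+\sigma^2)I$, so Lemma 1 applies after rescaling. By Jensen's inequality and monotonicity,

$$
k\le\Psi\big((k/\Lambda)I\big)-h(Z)\le12m\sqrt{k/\Lambda}.
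$$

Rearranging proves the lemma. □

**Lemma 4 (Coordinate trace bound).** *Let $\nu=e^{-W}dx$ be the law of $Z_{S^c}$ and let $i\notin S$. For every $b\in C_c^\infty$,*

$$
\mathbb E_\nu|b\,\partial_iW|\le\mathbb E_\nu|\partial_ib|+C\sqrt{\log m}\ \omega_i(S)^{-1}\|b\|_2.
$$

*Proof.* Write $x=(y,t)$, where $t$ is coordinate $i$. On the convex set $\Omega=\{(y,r):r>\min_tW(y,t)\}$, consider the chords $I(y,r)=\{t:W(y,t)\le r\}$. Their length $\ell(y,r)$ is concave. Let $d\lambda=e^{-r}dy\,dr$ on $\Omega$. For $g\ge0$, Fubini's theorem and the substitution $r=W(y,t)$ give

$$
\mathbb E_\nu g=\int_\Omega\int_Ig\,dt\,d\lambda,\qquad
\mathbb E_\nu\big[g\,|\partial_iW|\big]=\int_\Omega\sum_{t\in\partial I}g(y,t)\,d\lambda.\tag{3}
$$

We first show that short chords are rare. Let $F(y)=\int e^{-W(y,t)}dt$, $M(y)=\max_te^{-W(y,t)}$, and $P=\lambda(\Omega)=\int M<\infty$. Under $\lambda/P$, the length $\ell$ has mean $1/P$ by (3), and a log-concave survival function by Prékopa's theorem. Thus (F6) gives

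$$
\lambda(\ell\le\tau)\le P^2\tau,\qquad\int\ell^2\,d\lambda\le2/P.
$$

Apply (F4) on each line, followed by Jensen's inequality and Cauchy–Schwarz in $r$:

$$
\log\omega_i(S)\le1+\int F\log\frac FM\le1+\log\int\frac{F^2}M\le1+\log\int\ell^2\,d\lambda.
$$

Hence $P\le Q:=2e/\omega_i(S)$, where $1/2\le Q\le2/\sigma$. In particular, $\lambda(\ell\le\tau)\le\min\{Q,Q^2\tau\}$.

Now take $g=|b|$ in the second identity of (3), and split the chords at length $\varepsilon=\sigma^3$. On each chord,

$$
\sum_{\partial I}|b|\le\int_I|\partial_ib|+\frac2\ell\int_I|b|.
$$

By Cauchy–Schwarz, the long chords contribute at most $\mathbb E_\nu|\partial_ib|+2\|b\|_2\big(\int_{\ell>\varepsilon}\ell^{-1}d\lambda\big)^{1/2}$. Moreover,

$$
\int_{\ell>\varepsilon}\frac{d\lambda}{\ell}\le\int_\varepsilon^\infty\frac{\min\{Q,Q^2\tau\}}{\tau^2}\,d\tau\le CQ^2\log m.
$$

Let $E$ be the set of endpoints of the short chords. By (3), $\int_E|\partial_iW|\,d\nu\le2Q^2\varepsilon$. Since $\sigma\,\partial_iW(Z_{S^c})=\mathbb E[G_i\mid Z_{S^c}]$, we also have $\mathbb E_\nu|\partial_iW|^3\le2\sigma^{-3}$. Hölder's inequality yields

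$$
\int_E|b\,\partial_iW|\,d\nu\le\|b\|_2\,(2Q^2\varepsilon)^{1/4}(2\sigma^{-3})^{1/4}\le CQ\|b\|_2.
$$

Adding the two contributions proves the lemma. □

**Theorem 4 (Bounded differences under log-concavity).** *There is a universal $C$ such that every isotropic log-concave $\mu$ and every Hamming-Lipschitz $\varphi$ satisfy*

$$
\operatorname{Var}_\mu\varphi\le Cm^{4/3}(\log m)^{2/3}.
$$

*Consequently, if $\mu(\mathcal A)\ge\alpha$, then $d_0(x)\le C(\alpha\beta)^{-1/2}m^{2/3}(\log m)^{1/3}$ outside a set of mass $\beta$.*

*Proof.* We first replace $X$ by $Z$. Let $s=\sigma/\sqrt2$, and let $\mu_v$ denote the translate of $\mu$ by $v$. The mean relative entropy of $\mu_{sG}$ with respect to the law of $X+sG$ equals $h(X+sG)-h(X)\le12sm$. Convexity and translation invariance of total variation, followed by the triangle and Pinsker inequalities, give

$$
\operatorname{TV}(X,Z)\le\mathbb E\operatorname{TV}(\mu_{sG},\mu_{sG'})\le\sqrt{24sm}\le5m^{-2},
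$$

where $G'$ is an independent copy of $G$. Since $\varphi$ varies by at most $m$, we obtain $\operatorname{Var}\varphi(X)\le\operatorname{Var}\varphi(Z)+5$.

Take $S$ from Lemma 3, and let $\nu=e^{-W}dx$ be the law of $Z_{S^c}$. Let $\varphi_0$ be $\varphi$ with the coordinates in $S$ set to zero. Then $\varphi_0$ is Hamming-Lipschitz and $|\varphi-\varphi_0|\le k$.

For $u\in C_c^\infty$, write $Lu=\sum_{i\notin S}g_i$ with $g_i=e^W\partial_i(e^{-W}\partial_iu)$. Along each line in direction $e_i$, the function $g_ie^{-W}$ integrates to zero and $\varphi_0$ varies by at most one. Hence $|\mathbb E_\nu\varphi_0g_i|\le\mathbb E_\nu|g_i|$. Lemma 4 with $b=\partial_iu$ and Cauchy–Schwarz give

$$
|\mathbb E_\nu\varphi_0Lu|\le2\sqrt m\,\big(\mathbb E_\nu\|\nabla^2u\|^2\big)^{1/2}+C\sqrt{\Lambda(S)\log m}\ \|\nabla u\|_2.
$$

By (F5), the first term is at most $2\sqrt m\,\|Lu\|_2$. The covariance of $\nu$ is $(1+\sigma^2)I$, so (F1) gives

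$$
\|\nabla u\|_2^2=-\mathbb E_\nu\big[(u-\mathbb E_\nu u)Lu\big]\le\sqrt2\,\psi\,\|\nabla u\|_2\|Lu\|_2.
$$

Thus $\|\nabla u\|_2\le\sqrt2\,\psi\|Lu\|_2$. The density statement in (F5) now bounds $\operatorname{Var}_\nu\varphi_0$, and

$$
\sqrt{\operatorname{Var}\varphi(Z)}\le k+2\sqrt m+Cm\sqrt{\frac{\log m}k}.
$$

Choosing $k=\lceil m^{2/3}(\log m)^{1/3}\rceil$ proves the variance bound.

The function $d_0$ is Hamming-Lipschitz and vanishes on $\mathcal A$. The last assertion follows from (1) and Markov's inequality. □

### B.6 Optimality for Directions and Sparsity

**Theorem 5 (A hard convex rule).** *There are an isotropic log-concave $\mu$ and a convex set $\mathcal A$ with $\mu(\mathcal A)=1/2$ such that:*

*(i) for every $\rho\in(0,\infty]$, any set of at most $\exp(c(m/\rho^2+m^{2/3}))$ directions serves denied queries of total mass at most $\beta$ within distance $\rho$;*

*(ii) the denied queries with $d_0(x)\le cm^{2/3}/\log m$ have mass at most $\beta$.*

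*In particular, $\operatorname{Var}_\mu d_0\ge cm^{4/3}/\log^2m$.*

*Proof.* We first construct the population. With the vectors of (F7), let

$$
K_b=\{x:|\langle a_i,x\rangle|\le b_i\text{ for all }i\le2m\}.
$$

Choose $b\in(0,\infty)^{2m}$ to maximize $\log\gamma(K_b)-\sum_ib_i$. A maximizer exists because this continuous objective tends to $-\infty$ when any $b_i$ tends to $0$ or $\infty$. Write $K=K_b$. Maximality gives

$$
\gamma(K_{b'})\le\gamma(K)\exp\Big(\sum_i(b_i'-b_i)\Big)\qquad\text{for all }b'\in\mathbb R^{2m},\tag{4}
$$

where the left side vanishes if some $b_i'\le0$.

By Šidák's inequality, the objective at $(1,\dots,1)$ is at least $2m(\log0.68-1)\ge-3m$. Thus $\gamma(K)\ge e^{-3m}$ and $\sum_ib_i\le3m$. In particular, $K\subset B(0,3m)$.

Let $X\sim\mu_0=\gamma(\cdot\mid K)$, with covariance $\Sigma$. This law is symmetric and log-concave, and $\Sigma\preceq I$ by (F3). Its density is at most $e^{3m}(2\pi)^{-m/2}$, while $h(X)\le\frac m2\log(2\pi e\operatorname{tr}\Sigma/m)$. Hence $\operatorname{tr}\Sigma\ge e^{-7}m$.

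We next construct the rule. Each $X_i$ is symmetric and unimodal, hence a scale mixture of centered uniform variables. It follows that $\operatorname{Var}X_i^2\ge\frac45\Sigma_{ii}^2$. For a uniformly random subset $J$ of the coordinates,

$$
\mathbb E_J\operatorname{Var}\sum_{i\in J}X_i^2=\frac14\operatorname{Var}|X|^2+\frac14\sum_i\operatorname{Var}X_i^2\ge cm.
$$

Fix $J$ with $\operatorname{Var}|X_J|^2\ge cm$, and let $\tau$ be a median of $|X_J|^2$. Define

$$
\mathcal A_0=\{x\in K:|x_J|^2\le\tau\},\qquad\mathcal B=\{x\in K:|x_J|^2>\tau+g\},\qquad g=c\beta^2\sqrt m.
$$

The set $\mathcal A_0$ is convex and has mass $1/2$. By (F8), the denied queries outside $\mathcal B$ have mass at most $\beta/2$ when the constant in $g$ is small.

Fix a vector $w$. Let $E_w$ be the set of $x\in\mathcal B$ such that $x+v\in\mathcal A_0$ for some $v$ with $|v-w|\le1/m$. We bound its mass in two ways.

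First, $x\in E_w$ implies $2\langle x,v_J\rangle+|v_J|^2\le-g$. Hence $\langle x,w_J\rangle\le-g/2+3\le-g/4$ for large $m$. This is impossible if $w=0$. Otherwise (F3) gives

$$
\mu_0(E_w)\le\exp(-cm/|w|^2).
$$

Second, $x\in E_w$ implies that $|\langle a_i,x\rangle|$ and $|\langle a_i,x+w\rangle|$ are both at most $b_i+1/m$. Therefore $x+w/2\in K_{b'}$, where $b_i'=b_i+1/m-|\langle a_i,w\rangle|/2$. Anderson's inequality gives $\gamma(K_{b'}-w/2)\le\gamma(K_{b'})$. By (4) and (F7),

$$
\mu_0(E_w)\le\exp\big(2-c_0\sqrt m\,|w|/2\big).
$$

Since $\max\{m/|w|^2,\sqrt m\,|w|\}\ge m^{2/3}$, every $w$ with $|w|\le\rho$ satisfies $\mu_0(E_w)\le e^2\exp(-c(m/\rho^2+m^{2/3}))$.

Now let $F$ be a linear subspace of dimension $k$. Displacements between points of $K$ have length at most $6m$. The set $F\cap B(0,\min\{\rho,6m\})$ contains a $(1/m)$-net of size at most $(13m^2)^k$. A union bound yields

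$$
\mu_0\big\{x\in\mathcal B:\ x+v\in\mathcal A_0\text{ for some }v\in F,\ |v|\le\rho\big\}
\le e^2(13m^2)^k\,e^{-c(m/\rho^2+m^{2/3})}.\tag{5}
$$

Let $\mu$ and $\mathcal A$ be the images of $\mu_0$ and $\mathcal A_0$ under $\Sigma^{-1/2}$. Then $\mu$ is isotropic. The inverse map $\Sigma^{1/2}$ preserves the dimension of subspaces and does not increase lengths, so (5) holds in the new coordinates as well.

For (i), sum (5) with $k=1$ over the given directions. For (ii), take $\rho=\infty$ and sum over the at most $m^k$ coordinate subspaces of dimension $k=\lfloor cm^{2/3}/\log m\rfloor$. If the constants in the statement are small enough, each sum is at most $\beta/2$. Adding the denied queries outside $\mathcal B$ proves both claims. The variance bound follows from (1) and (ii) with $\beta=1/4$. □
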